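\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}

\title{On the Number of Auxiliary Martingales in Dynamic Programming under Intermediate Quantile Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many auxiliary martingales must be added to the state in order to enforce, by a pathwise inequality, the quantile constraint $P(X^1_t<0)\le m(t)$ at every time $t$. The controlled state is an It\^o process with bounded and uniformly elliptic characteristics. We prove that finitely many martingales never allow a control to saturate the constraint at uncountably many times. In particular, the dynamic programming principle with one supermartingale stated by Chow, Yu and Zhou fails. For bounded concave problems with a Slater condition, we then count the martingales needed to reach the value within $\eps$. In one-dimensional Markovian models, $O(\log^2(1/\eps))$ suffice. When the volatility is constant, this order is necessary whenever the constraint is strictly binding on an interval. Also for constant volatility, the worst-case number is $\eps^{-(d-1)/(d+1)}$, up to logarithms, for Markovian models in dimension $d\ge2$, and of order $\eps^{-1}$ for path-dependent models. The weights given to the martingales are universal in the last case and are adapted to the problem in the Markovian cases.
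\end{abstract}

\section{Introduction}\label{sec-int}
An expectation constraint is not preserved by conditioning, and so it obstructs the dynamic programming principle (DPP). The standard remedy comes from \cite{BET,BEI,BN}. One lets the constraint level evolve as a controlled martingale and requires it to dominate the constrained quantity. The expectation constraint then becomes an almost sure constraint on an enlarged state, and a recursion is available again. Each martingale adds one variable to the resulting Hamilton--Jacobi--Bellman equation, so their number decides whether the method can be used.

The literature assigns one martingale to each constraint. See \cite{BN,BGMP} for a terminal constraint, \cite[Remark 2.10]{BN} and \cite{JKT} for finitely many dates, and \cite{BY} for countably many constraints in a non-Markovian model. Constraints imposed at all stopping times are studied in \cite{DESZ}. Other approaches avoid auxiliary martingales by using Lagrange multipliers \cite{PTZ} or by taking the law of the process as the state \cite{CCCDG,Daudin}.

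Many applications, such as the dynamic form of quantile hedging \cite{FL}, impose a constraint $E[\eta_t]\le m$ at every deterministic time $t$. Chow, Yu and Zhou \cite{CYZ} proposed that a single supermartingale dominating $\eta$ can replace this whole continuum of constraints. Such a supermartingale, however, enforces $E[\eta_\tau]\le m$ at every stopping time $\tau$, which is a stronger requirement. The proof of their Lemma 2.1 passes from one requirement to the other. Their question therefore remains: can finitely many martingales do the job, and if not, how does the loss decrease with their number?

We answer it for the quantile constraint $P(X_t^1<0)\le m(t)$, where $X$ has bounded and uniformly elliptic characteristics. Let $V$ be the true value, and let $V_k$ be the best value obtainable with $k$ martingales combined through deterministic weights. The upper bounds below assume a bounded concave problem and a Slater condition.\\
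\indent$\mathrm{(i)}$ A control that is admissible with finitely many martingales saturates the constraint at countably many times at most. If the constraint is strictly binding on an interval, then $V_k<V$ for every $k$.\\
\indent$\mathrm{(ii)}$ In one-dimensional Markovian problems, $V-V_k\le e^{-c\sqrt k}$, even with controlled volatility and merely measurable data. For constant volatility, $V-V_k\ge e^{-C\sqrt k}$ in every strictly binding problem.\\
\indent$\mathrm{(iii)}$ In Markovian problems of dimension $d\ge2$ with constant volatility, the worst-case loss is $k^{-(d+1)/(d-1)}$, up to logarithms.\\
\indent$\mathrm{(iv)}$ In path-dependent problems with constant volatility, the worst-case loss is of order $1/k$. It is achieved by weights that depend on $k$ alone.\\
For comparison, using one supermartingale on each of $k$ equal subintervals gives a bound of order $k^{-1/2}$ for constant volatility. In case (ii), the number of extra state variables thus drops from $\eps^{-2}$ to $\log^2(1/\eps)$.

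The proofs rest on two observations. The martingales must carry the forecast curve $t\mapsto E[\eta_t|\F_s]$, and a martingale can be used again once its part of the curve has expired. Several tools are borrowed from other fields. Dyadic compression of the time axis is familiar from fast convolution \cite{LS}. Root-exponential rates and geometrically spaced nodes go back to Newman \cite{Newman}, and they also occur in Markovian approximations of rough processes \cite{BB}. We estimate ranks by the volume method \cite{Temam} and by an iteration in the spirit of \cite{BH}. The count of sign patterns in Sect.~\ref{sec-low} follows \cite{AFR}.

Sect.~\ref{sec-main} describes the framework and states the results. Sect.~\ref{sec-up} constructs the martingales, and Sect.~\ref{sec-low} proves the lower bounds. Sect.~\ref{sec-app} gives financial applications and an explicit counterexample to the DPP of \cite{CYZ}. Sect.~\ref{sec-conc} concludes.

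\section{General Framework}\label{sec-main}
\subsection{Notations and Preliminaries}
Let $X$ be the canonical process on $\Omega=C([0,1];\R^d)$. Fix $L\ge1$ and $x_0\in\R^d$ with first coordinate $x_0^1>0$. Let $\cP_L$ be the set of laws $P$ under which
\[
X_0=x_0,\qquad dX_t=u_t\,dt+a_t^{1/2}dW_t,\qquad |u_t|\le L,\quad L^{-1}I_d\le a_t\le LI_d,
\]
where $(u,a)$ is progressively measurable and $W$ is a Brownian motion. We write $(\F_t)$ for the usual augmentation of the canonical filtration and $E$ for the expectation under $P$. Martingales are right-continuous. Conditional expectations at a fixed date are computed with regular conditional distributions, so that estimates for a family indexed by $t$ hold for all $t$ outside one null set.

We denote by $\Phi$ the standard normal distribution function and by $p_\tau$ the $N(0,\tau)$ density. The positive constants $c,C$ may change from line to line. They depend only on $d,L,x_0$ and on the constants in the hypotheses of the statement at hand.

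We say that $P$ has \emph{constant volatility} if $a\equiv I_d$. We call $P$ a \emph{Markov law} if $(u_t,a_t)$ is a Borel function of $(t,X_t)$ and, in addition, $d=1$ or the volatility is constant. Four classical facts will be used.

(F1) By the exponential martingale inequality, there is $K=K(d,L)$ such that, for $0<\Delta\le1$ and $\ell\ge1$,
\[
P\Big(\sup_{s\le t\le (s+2\Delta)\wedge1}|X_t-X_s|\ge K\sqrt{\Delta\ell}\ \Big|\ \F_s\Big)\le e^{-\ell}.
\]

(F2) For $P\in\cP_L$ there is $\hat P\in\cP_L$ with the same one-time marginals and with coefficients $(\hat u,\hat a)(t,x)=E[(u_t,a_t)|X_t=x]$; see \cite{Gyongy}.

(F3) The martingale problem of a Markov law is well posed, by Girsanov's theorem and \cite[Exercise 7.3.3]{SV}. Hence $X$ is a Markov process, with transition operators $T_{s,t}$. For constant volatility, Duhamel's formula gives $\|\nabla T_{s,t}\psi\|_\infty\le C(t-s)^{-1/2}\|\psi\|_\infty$. The $\sigma$-field $\F_0$ is trivial under Markov laws and under laws with constant volatility.

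(F4) For constant volatility, $X_t$ has a conditional density $\pi$ given $\F_s$. With $\tau=t-s>0$, it satisfies
\[
c\,\tau^{-d/2}e^{-C|y-X_s|^2/\tau}\le\pi(y)\le C\tau^{-d/2}e^{-c|y-X_s|^2/\tau}.
\]
This is Aronson's estimate \cite{Aronson}, combined with (F2) for the conditional law. As $x_0^1>0$, it gives $P(|X_t^1|\le\rho)\le C\rho$ uniformly in $t$.

The following weaker estimates replace (F4) when the volatility is controlled.

\begin{lemma}\label{lem:small}
Let $P\in\cP_L$.\\
$\mathrm{(i)}$ For all $t$ and $\rho>0$, we have $P(|X^1_t|\le\rho)\le C\rho^{1/(2L^2)}$.\\
$\mathrm{(ii)}$ Let $M\ge1$, $y\in\R$ and $s<t$. On $\{|X^1_s-y|\le M\sqrt{t-s}\}$, we have
\[
P(|X_t^1-y|<\eps\sqrt{t-s}\mid\F_s)\ge c\,\eps^{C},\qquad 0<\eps\le1,
\]
where $c,C$ depend only on $L$ and $M$.
\end{lemma}
\begin{proof}
(i) Put $\tau=t-r+\rho^2$ and $\phi(r,x)=\tau^{-1/(4L^2)}e^{-x^2/(4L\tau)}$. Then
\[
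\partial_r\phi+\tfrac12a^{11}\phi_{xx}+u^1\phi_x\le\Big(\frac{|x|}{2\tau}-\frac{x^2}{8L\tau^2}\Big)\phi\le\frac L2\phi .
\]
Thus $E[\phi(t,X^1_t)]\le e^{L/2}\phi(0,x^1_0)\le C$, and the claim follows.

(ii) Put $\psi(z)=(1-z^2)_+^3$ and $\tau=t-r+\eps^2(t-s)/(4M^2)$. Let $z_r=(X^1_r-y)/(2M\sqrt\tau)$ and $v=(1-z_r^2)_+$. The drift of $\tau^{-\beta}\psi(z_r)$ is at least $\tau^{-\beta-1}v(\beta v^2-Cv+c)$. It is nonnegative for $\beta$ large. The submartingale inequality between $s$ and $t$, with $\psi(z_s)\ge(3/4)^3$, gives the claim.
\end{proof}

\subsection{Problem Formulation and Main Results}
The controller chooses $(u_t,a_t)$ in a set $U(t,X)$. Let $\cP\subseteq\cP_L$ be the set of resulting laws. The reward is
\[
\mathcal J(P):=E\Big[\xi(X)+\int_0^1f(t,X,u_t,a_t)\,dt\Big].
\]

\begin{Assumption}\label{ass:1}
The sets $U(t,\omega)$ are convex and compact, respect the bounds that define $\cP_L$, and have a Borel graph. The functions $\xi$ and $f$ are Borel and bounded by $L$, and $f$ is continuous and concave in $(u,a)\in U(t,\omega)$. Both $U$ and $f$ depend on $\omega$ only up to time $t$.
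\end{Assumption}

This assumption is in force throughout. The problem is \emph{Markovian} if $U$ and $f$ depend on $\omega$ only through $\omega_t$, and $\xi$ only through $\omega_1$. It has constant volatility if every $P\in\cP$ does.

Let $\eta_t:=\one_{\{X^1_t<0\}}$, and let $m:[0,1]\to[0,1]$ be Borel. Define the slack $G_P(t):=m(t)-E[\eta_t]$. A law $P\in\cP$ is \emph{feasible} if $G_P(t)\ge0$ for all $t$. The value of the problem is
\[
V:=\sup\{\mathcal J(P):P\text{ is feasible}\}.
\]

\begin{definition}\label{def:adm}
Let $w:[0,1]\to\R^k$ be deterministic weights. A law $P\in\cP$ is \emph{$w$-admissible} if there is an $\R^k$-valued $P$-martingale $Y$ with $Y_0=0$ such that, $P$-a.s.,
\begin{equation}\label{eq:adm}
\eta_t\le m(t)+w(t)\cdot Y_t\qquad\text{for all }t\in[0,1].
\end{equation}
Let $V(w)$ be the supremum of $\mathcal J$ over these laws, with $\sup\emptyset=-\infty$. Let $V_k$ be the supremum of $V(w)$ over all $\R^k$-valued weights.
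\end{definition}

Taking expectations in \eqref{eq:adm} gives $V_1\le V_2\le\dots\le V$. For Borel $w$, the number $V(w)$ is the value of a control problem for $(X,Y)$ under an almost sure state constraint. Such a constraint survives conditioning and pasting, which is what dynamic programming requires \cite{ET}. The formulation in \cite{CYZ} corresponds to $k=1$ and $w\equiv1$; see Sect.~\ref{sec-app}.

\begin{remark}
Nonlinear functions of $Y$ give nothing more. Suppose that the right side of \eqref{eq:adm} is replaced by a real function $\phi(t,Y_t)$. For it to enforce the constraint whatever the martingale, one needs $E[\phi(t,Z)]\le m(t)$ for every centred $Z$ with finitely many values. The concave envelope of $\phi(t,\cdot)$ is then at most $m(t)$ at the origin. A supergradient $w(t)$ there yields $\phi(t,y)\le m(t)+w(t)\cdot y$.
\end{remark}

We call the constraint \emph{strictly binding} on $[s_0,s_1]$ if $V>-\infty$ and, for some $\kappa_1>0$,
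\begin{equation}\label{eq:bind}
\mathcal J(P)\le V-\kappa_1\int_{s_0}^{s_1}G_P(t)\,dt\qquad\text{for every feasible }P.
\end{equation}
This holds, for instance, if the problem has a Lagrange multiplier that dominates $\kappa_1dt$ on $[s_0,s_1]$. The first theorem shows that no finite number of martingales is then exact.

\begin{theorem}\label{thm:low}
Let $P$ be $w$-admissible for some $\R^k$-valued weights $w$, and let $0<s_0<s_1\le1$.\\
$\mathrm{(i)}$ The set $\{t:G_P(t)=0\}$ is at most countable, and $\int_{s_0}^{s_1}G_P\,dt\ge e^{-Ck}$.\\
$\mathrm{(ii)}$ If $P$ has constant volatility, then $\int_{s_0}^{s_1}G_P\,dt\ge e^{-C\sqrt k}$.\\
Consequently, under \eqref{eq:bind} we have $V-V_k\ge\kappa_1e^{-Ck}$ for all $k\ge1$. If moreover the problem has constant volatility, then $V-V_k\ge\kappa_1e^{-C\sqrt k}$.
\end{theorem}

The upper bounds need a Slater condition.

\begin{Assumption}\label{ass:2}
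There are $\bar P\in\cP$ and $\kappa>0$ such that $G_{\bar P}\ge\kappa$ on $[0,1]$.
\end{Assumption}

\begin{theorem}\label{thm:up}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold for all $k\ge C$.\\
$\mathrm{(i)}$ If the problem is Markovian and $d=1$, then $V-V_k\le e^{-c\sqrt k}$.\\
$\mathrm{(ii)}$ If the problem is Markovian with constant volatility and $d\ge2$, then
\[
V-V_k\le Ck^{-\frac{d+1}{d-1}}(\log k)^7 .
\]
$\mathrm{(iii)}$ There are piecewise polynomial weights $w_k:[0,1]\to\R^k$, depending only on $k$, such that $V-V(w_k)\le C/k$ in every problem with constant volatility.
\end{theorem}

The weights in (i) and (ii) are bounded and Borel. They are built from the transition operators of a nearly optimal control, so they depend on the problem. For constant volatility, Theorem \ref{thm:low} shows that the order $\sqrt k$ in (i) is sharp. The next result shows that the exponents in (ii) and (iii) are sharp too.

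\begin{theorem}\label{thm:sharp}
Let $L=3$ and $x_0=(1,0,\dots,0)$. There is $\kappa>0$ such that, for each $k\ge1$, one can find problems with constant volatility that satisfy Assumptions \ref{ass:1} and \ref{ass:2} and are of the following kinds:\\
$\mathrm{(i)}$ for each $d\ge2$, a Markovian problem with $V-V_k\ge ck^{-(d+1)/(d-1)}$;\\
$\mathrm{(ii)}$ for $d=1$, a problem whose only path dependence is through $X_{1/2}$, with $V-V_k\ge c/k$.\\
The constant $c$ depends only on $d$.
\end{theorem}

\section{Construction of the Auxiliary Martingales}\label{sec-up}
\subsection{Reusing a Martingale}
Fix $P\in\cP_L$ under which $\F_0$ is trivial. For bounded processes $\zeta$ and $\zeta'$, we write $\zeta\preceq_k\zeta'$ if the following holds. For every $\eps>0$ there are bounded Borel weights $w:[0,1]\to\R^k$ and a bounded martingale $Y$ with $Y_0=0$ such that, a.s.,
\[
\zeta_t\le\zeta'_t+\eps+w(t)\cdot Y_t\qquad\text{for all }t.
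\]
These relations can be chained and added, and their dimensions then add.

\begin{lemma}\label{lem:reuse}
Let $I_1<\dots<I_n$ be disjoint intervals, and let $\varphi_i:I_i\to\R^q$ be bounded and Borel. Let $Z^i$ be bounded $\R^q$-valued martingales that vanish at time $0$ and on $I_1\cup\dots\cup I_{i-1}$. Then $\sum_i\one_{I_i}\varphi_i\cdot Z^i\preceq_q0$. The weights depend only on $\eps$, on the $\varphi_i$ and on a bound for the $Z^i$.
\end{lemma}
\begin{proof}
Put $w=\sum_i\theta^i\one_{I_i}\varphi_i$ and $Y=\sum_i\theta^{-i}Z^i$. On $I_i$, we have
\[
w\cdot Y=\varphi_i\cdot Z^i+\sum_{l<i}\theta^{i-l}\varphi_i\cdot Z^l.
\]
The last sum tends to zero uniformly as $\theta\downarrow0$.
\end{proof}

Let $\D_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. For $I\in\D_j$, put $s_I:=(\inf I-2^{-j})_+$. For $t\in I$, define
\[
\Pi_j\zeta(t):=E[\zeta_t|\F_{s_I}],\qquad \zeta^{(j)}_t:=\sup_{r\in I}\zeta_r .
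\]
The parent $I'\in\D_{j-1}$ of $I$ satisfies $\inf I-3\cdot2^{-j}\le s_{I'}\le s_I$. Hence $\Pi_{j-1}\Pi_j=\Pi_{j-1}$. Also $\Pi_0\zeta(t)=E[\zeta_t]$.

Let $\delta\ge0$ be a bounded process. We say that $\Pi_j\zeta$ \emph{has rank $q$ up to $\delta$} if, on each $I\in\D_j$ with $s_I>0$,
\[
|\Pi_j\zeta(t)-\varphi_I(t)\cdot\alpha_I|\le\delta_t .
\]
Here $\varphi_I:I\to\R^q$ is deterministic, bounded and Borel, while $\alpha_I$ is bounded and $\F_{s_I}$-measurable.

\begin{lemma}\label{lem:step}
Let $\zeta$ be bounded and optional.\\
$\mathrm{(i)}$ We have $\zeta\preceq_2\Pi_j\zeta^{(j)}$.\\
$\mathrm{(ii)}$ If $j\ge1$ and $\Pi_j\zeta$ has rank $q$ up to $\delta$, then $\Pi_j\zeta\preceq_{4q}\Pi_{j-1}\zeta+\delta+\Pi_{j-1}\delta$.
\end{lemma}
\begin{proof}
(i) Put $Z^I_t=E[\sup_I\zeta|\F_t]-E[\sup_I\zeta|\F_{t\wedge s_I}]$. Taking optional projections gives $\zeta\le\Pi_j\zeta^{(j)}+Z^I$ on $I$. Since $Z^I$ vanishes on $[0,s_I]$, Lemma \ref{lem:reuse} applies separately to the even and to the odd intervals.

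(ii) If $s_I=0$, then $\Pi_j\zeta=\Pi_{j-1}\zeta$ on $I$. Otherwise put $Z^I_t=E[\alpha_I|\F_t]-E[\alpha_I|\F_{t\wedge s_{I'}}]$. On $I$,
\[
\Pi_j\zeta\le\varphi_I\cdot Z^I+\varphi_I\cdot E[\alpha_I|\F_{s_{I'}}]+\delta\le\varphi_I\cdot Z^I+\Pi_{j-1}\zeta+\Pi_{j-1}\delta+\delta .
\]
Now $Z^I$ vanishes on $[0,s_{I'}]$. Lemma \ref{lem:reuse} therefore applies to each class of intervals modulo $4$.
\end{proof}

\subsection{The Rank of Forecast Curves}
The first estimate holds for any path-dependent drift.

\begin{lemma}\label{lem:univ}
Let $P$ have constant volatility, and let $\zeta_t=\one_{\{X_t^1<\rho\}}$. For all integers $n,q\ge1$, the process $\Pi_j\zeta$ has rank $q+n+1$ up to $C(2^{-q}+2^{-j/2}/n)$. The functions $\varphi_I$ are piecewise polynomial. Neither they nor the bounds on $\alpha_I$ depend on $P$.
\end{lemma}
\begin{proof}
Let $s=s_I>0$ and $\Delta=2^{-j}$, so that $t-s\in[\Delta,2\Delta]$ on $I$. By It\^o's formula,
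\[
\Pi_j\zeta(t)=\Phi\Big(\frac{\rho-X^1_s}{\sqrt{t-s}}\Big)-B(t),\qquad B(t):=\int_s^tE[u^1_r\,p_{t-r}(X^1_r-\rho)|\F_s]\,dr .
\]
In particular $|B|\le1$. The function $z\mapsto\Phi(y/\sqrt z)$ is holomorphic on the disc $|z-3\Delta/2|\le\Delta$. It is bounded there by an absolute constant, uniformly in $y\in\R$, because $|\arg z|\le\arcsin(2/3)<\pi/2$. Its Taylor polynomial of degree $q-1$ at $3\Delta/2$ thus has error at most $C2^{-q}$ on $[\Delta,2\Delta]$.

We replace $B$ by its piecewise linear interpolant with mesh $h=\Delta/n$. By (F4),
\begin{equation}\label{eq:heat}
E[p_\tau(X_r^1-\rho)|\F_s]\le C(\tau+r-s)^{-1/2}.
\end{equation}
Consider one cell $[t_0,t_0+h]$, and interpolate the kernel $t\mapsto p_{t-r}(x)\one_{\{r<t\}}$ on it. If $\tau:=t_0-r\ge h$, the error is at most $Ch^2\tau^{-2}p_{4\tau}(x)$. By \eqref{eq:heat}, these $r$ contribute at most
\[
C\Delta^{-1/2}\int_h^\infty h^2\tau^{-2}d\tau=Ch\Delta^{-1/2}.
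\]
For $|r-t_0|\le h$, bound the error by the sum of the kernels at $t$, $t_0$ and $t_0+h$. By \eqref{eq:heat}, each has conditional expectation at most $C\Delta^{-1/2}$. The total error is at most $Ch\Delta^{-1/2}=C\sqrt\Delta/n$.
\end{proof}

Under a Markov law, the whole curve factors through one smoothing operator. This can lower the rank considerably.

\begin{lemma}\label{lem:markov}
Let $P$ be a Markov law, $\ell\ge1$, $\Delta=2^{-j}$ and $R=K\sqrt{\Delta\ell}$. Let $g:\R\to[0,3]$ be Borel and constant on each side of an interval $[y-2R,y+2R]$. Put $\zeta_t=g(X_t^1)$.\\
$\mathrm{(i)}$ If $d=1$, then $\Pi_j\zeta$ has rank at most $C\ell$ up to $Ce^{-\ell}$.\\
$\mathrm{(ii)}$ If $d\ge2$, then $\Pi_j\zeta$ has rank at most $C\ell^{d+1}\Delta^{-(d-1)/2}$ up to the process that equals $Ce^{-\ell}+3\cdot\one_{\{|X_{s_I}-x_0|>K\sqrt\ell\}}$ on $I\in\D_j$.
\end{lemma}
\begin{proof}
Let $s=s_I>0$. On $I$ we have $\Pi_j\zeta(t)=(T\psi_t)(X_s)$, where $T=T_{s,s+\Delta}$ and $\psi_t=T_{s+\Delta,t}g$. If $|X^1_s-y|>3R$, then by (F1) this curve is within $3e^{-\ell}$ of the constant $g(X_s^1)$. That costs one dimension.

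Let $D_0=\{x:|x^1-y|\le3R\}$, intersected with $\{|x-x_0|\le K\sqrt\ell\}$ if $d\ge2$. It suffices to find an operator $\tilde T$ of the stated rank such that
\begin{equation}\label{eq:rank}
\sup_{D_0}|T\psi-\tilde T\psi|\le Ce^{-\ell}\|\psi\|_\infty .
\end{equation}
Indeed, $(\tilde T\psi_t)(X_s)$ has the form $\varphi_I(t)\cdot\alpha_I$. On the remaining event we approximate by $0$.

\textit{Case (i).} Let $S_{r,r'}$ be the transition operators of $X$ killed on leaving $D=(y-4R,y+4R)$. By (F1), we may replace $T$ in \eqref{eq:rank} by $S_1S_2$, where $S_1=S_{s,s+\Delta/2}$ and $S_2=S_{s+\Delta/2,s+\Delta}$.

Let $H=H^1_0(D)$, with norm $\|v'\|_2$. For $v\in H\cap H^2(D)$,
\begin{equation}\label{eq:energy}
-\int_D\big(\tfrac12av''+uv'\big)v''\,dx\le-\frac1{4L}\|v''\|_2^2+L^3\|v\|_H^2 .
\end{equation}
By \eqref{eq:energy} and the method of continuity, the equation $\dot v=\frac12av''+uv'$ in reversed time has a solution in $W^{1,2}_2$, with zero boundary values, for every initial value in $H$. The It\^o--Krylov formula \cite[Sect.~2.10]{Krylov} identifies its solution operators with the $S_{r,r'}$. The left side of \eqref{eq:energy} equals $\frac12\frac{d}{d\tau}\|v\|_H^2$ along solutions.

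First take an initial value $\psi\in C_c^\infty(D)$ with $|\psi|\le1$. Then $|v|\le1$, and $z=\|v\|_H^2$ satisfies $z^2\le\|v\|_2^2\|v''\|_2^2\le8R\|v''\|_2^2$. Hence $\dot z\le-cz^2/R+Cz$, which gives
\begin{equation}\label{eq:smooth}
\|S_2\psi\|_H\le C\sqrt{R/\Delta}\,\|\psi\|_\infty .
\end{equation}
This extends to bounded Borel $\psi$ by bounded pointwise limits.

Next consider the volume in $H$ spanned by $q$ solutions. Its logarithmic derivative is the sum of the left sides of \eqref{eq:energy} over an $H$-orthonormal basis $v_1,\dots,v_q$ of their span. The min-max principle gives $\sum_i\|v_i''\|_2^2\ge\sum_{i\le q}(\pi i/8R)^2$. Thus $S_1$ multiplies $q$-dimensional volumes by at most $\exp(Cq-cq^3/\ell)$. The largest such factor is the product of the first $q$ singular values; see \cite[Ch.~V]{Temam} for both facts about volumes. The $q$-th singular value is therefore at most $Ce^{-cq^2/\ell}$.

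Taking $q$ to be a large multiple of $\ell$, we obtain $\tilde S_1$ of rank at most $q$ with $\|S_1-\tilde S_1\|_{H\to H}\le Ce^{-2\ell}$. Since $\|v\|_\infty\le C\sqrt R\|v\|_H$, the estimate \eqref{eq:smooth} shows that $\tilde T=\tilde S_1S_2$ has error at most $C\sqrt\ell\,e^{-2\ell}\|\psi\|_\infty$. This proves \eqref{eq:rank}.

\textit{Case (ii).} Let $n=\lceil\ell\rceil$, and split $T=T_1\cdots T_n$ into equal time steps. Let $D$ be the $R$-neighbourhood of $D_0$, and put $S_i=\one_DT_i$. By (F1), we may replace $T$ by $S_1\cdots S_n$.

Partition $D$ into at most $C\ell^d\Delta^{-(d-1)/2}$ cells of diameter at most $c\sqrt{\Delta/n}$. Let $F_i\psi$ be constant on each cell, equal to the value of $T_i\psi$ at a chosen point of that cell, and zero outside $D$. For $c$ small, (F3) shows that $E_i=S_i-F_i$ has norm at most $e^{-1}$ for the supremum norm. Then
\[
\tilde T:=S_1\cdots S_n-E_1\cdots E_n=\sum_{i=1}^nE_1\cdots E_{i-1}F_iS_{i+1}\cdots S_n
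\]
has the stated rank, and $\|E_1\cdots E_n\|\le e^{-\ell}$.
\end{proof}

\subsection{Proof of the Upper Bounds}
\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $\eps_k$ denote the bound asserted in the case considered, up to the values of its constants. In Steps 1--4 we prove that
\begin{equation}\label{eq:goal}
\eta\preceq_k\Pi_0\eta+\eps_k .
\end{equation}
We do so for every Markov law in cases (i) and (ii), and for every law with constant volatility in case (iii).

\textit{Step 1: The finest scale.} Given $J\ge1$, put $\rho=2^{-J/4}$ and $\zeta_t=\one_{\{X_t^1<\rho\}}$. If $\eta^{(J)}_t=1$ and $\zeta_t=0$, then $X^1$ oscillates by at least $\rho$ on an interval of length $2^{-J}$. By Doob's inequality, this has conditional probability at most $C2^{-J}/\rho^2$. Hence
\begin{equation}\label{eq:finest}
\Pi_J\eta^{(J)}\le\Pi_J\zeta+C\rho .
\end{equation}

\textit{Step 2: Case (i).} Take $\ell=J$. We use Lemma \ref{lem:step}(i) and \eqref{eq:finest}, and then Lemmas \ref{lem:step}(ii) and \ref{lem:markov}(i) for $j=J,\dots,1$. This gives
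\[
\eta\preceq_{CJ^2}\Pi_0\zeta+C\rho+CJe^{-J}.
\]
By Lemma \ref{lem:small}(i), $\Pi_0\zeta\le\Pi_0\eta+Ce^{-cJ}$. Choosing $J$ of order $\sqrt k$ proves \eqref{eq:goal}.

\textit{Step 3: Case (iii).} Let the volatility be constant. Let $n\ge2$, $J=\lceil16\log_2n\rceil$ and $0\le j_*<J$, so that $\rho\le n^{-4}$. Let $\chi$ be a $\{0,1\}$-valued process that is constant and $\F_{s_I}$-measurable on each $I\in\D_{j_*}$. Multiplication by $\chi$ commutes with $\Pi_j$ for $j\ge j_*$.

Apply Lemma \ref{lem:step}(i) to $\chi\eta$ at level $J$, and use \eqref{eq:finest}. Then apply Lemma \ref{lem:step}(ii) to $\chi\zeta$ for $j=J,\dots,j_*+1$. At level $j$ we use Lemma \ref{lem:univ} with $q=J$ and with $n_j=\lceil n2^{-(j-j_*)/4}\rceil$ cells. We have
\[
2+4\sum_{j_*<j\le J}(J+n_j+1)\le C_1n,\qquad\sum_{j>j_*}\frac{2^{-j/2}}{n_j}\le\frac{C2^{-j_*/2}}n,
\]
where $C_1$ is absolute. Therefore
\begin{equation}\label{eq:fine}
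\chi\eta\preceq_{C_1n}\chi\Pi_{j_*}\zeta+b\chi+Cn^{-4},\qquad b:=C2^{-j_*/2}/n .
\end{equation}
Take $j_*=0$, $\chi\equiv1$ and $n=\lfloor k/C_1\rfloor$. As $\Pi_0\zeta\le\Pi_0\eta+C\rho$ by (F4), we obtain \eqref{eq:goal}. If the tolerance in $\preceq$ is set to $1/k$, the weights depend on $k$ only, by Lemmas \ref{lem:reuse} and \ref{lem:univ}.

\textit{Step 4: Case (ii).} Let $n$ be large, let $J$ be as in Step 3, and put $\ell=10\log n$. Choose $j_*$ so that $\Delta=2^{-j_*}$ is within a factor $2$ of $(\ell^{d+1}/n)^{2/(d-1)}$. Put $R=K\sqrt{\Delta\ell}$, and let $\chi=\one_{\{|X^1_{s_I}|\le R\}}$ on $I\in\D_{j_*}$. For large $n$, we have $j_*<J$, $\rho\le R$ and $b\le1$.

Away from the barrier, Lemma \ref{lem:step}(i) and (F1) give
\[
(1-\chi)\eta\preceq_2(1-\chi)\Pi_{j_*}\eta^{(j_*)}\le(1-\chi)\Pi_{j_*}\zeta+e^{-\ell}.
\]
Also $\chi_t\le2P(|X_t^1|\le2R\mid\F_{s_I})$ for $t\in I$, again by (F1). Adding \eqref{eq:fine}, we obtain
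\begin{equation}\label{eq:mid}
\eta\preceq_{C_1n+2}\Pi_{j_*}g(X^1)+Cn^{-4},\qquad g:=\one_{(-\infty,\rho)}+2b\one_{[-2R,2R]} .
\end{equation}

Lemma \ref{lem:markov}(ii) applies to $g$ at every level $j\le j_*$, and the ranks sum to at most $Cn$. To control the errors, put
\[
N_t=P\big(\sup_r|X_r-x_0|>K\sqrt\ell\ \big|\ \F_t\big),\qquad N^*_t=\sup_{r\le t}N_r.
\]
At each level, $\delta+\Pi_{j-1}\delta\le Ce^{-\ell}+6N^*$. Moreover $N_t^*\le E[N_1^*|\F_t]$, and $E[N_1^*]\le2e^{-\ell/2}$ by Doob's inequality and (F1). Thus $N^*\preceq_12n^{-5}$. Lemma \ref{lem:step}(ii) now yields
\[
\Pi_{j_*}g(X^1)\preceq_{Cn}\Pi_0g(X^1)+Cn^{-4}.
\]
Finally, (F4) gives $\Pi_0g(X^1)\le\Pi_0\eta+C\rho+CbR$, and
\[
bR\le C\Delta\sqrt\ell/n\le Cn^{-\frac{d+1}{d-1}}(\log n)^7.
\]
Combining these bounds with \eqref{eq:mid}, for $n$ a small multiple of $k$, proves \eqref{eq:goal}.

\textit{Step 5: From the level to the value.} Let $P$ be feasible. Put $\theta=2\eps_k/\kappa$, which is below $1$ for large $k$, and $P'=(1-\theta)P+\theta\bar P$. The characteristics of $P'$ are the averages of those of $P$ and $\bar P$, weighted by their posterior probabilities \cite[Theorem III.3.40]{JS}. By convexity and concavity,
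\[
P'\in\cP,\qquad G_{P'}\ge2\eps_k,\qquad\mathcal J(P')\ge\mathcal J(P)-4L\theta.
\]
In cases (i) and (ii), replace $P'$ by the Markov law of (F2). Jensen's inequality shows that these three properties persist. Now apply \eqref{eq:goal} to $P'$, with tolerance $\eps_k$ in cases (i) and (ii) and $1/k\le\eps_k$ in case (iii). It shows that $P'$ is admissible for the resulting weights. Taking the supremum over $P$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec-low}
Suppose that \eqref{eq:adm} holds. The difference between its two sides is nonnegative and has mean $G_P(t)$. Conditioning on $\F_s$ therefore gives
\begin{equation}\label{eq:basic}
E\big|E[\eta_t|\F_s]-m(t)-w(t)\cdot Y_s\big|=G_P(t),\qquad s\le t .
\end{equation}
Thus a small slack forces the forecast curves to lie near a deterministic space of dimension at most $k+1$.

\subsection{A Bound for Every Control}
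\begin{lemma}\label{lem:newman}
There is an absolute constant $C_0$ with the following property. Let $\lambda_i=e^{i/\sqrt n}$ for $1\le i\le n$, let $z\in\R^n$ with $\max_i|z_i|=1$, and put $\phi(x)=\sum_iz_i\Phi(-x\sqrt{\lambda_i})$. Then $|\phi|\ge e^{-C_0\sqrt n}$ on an interval of length $e^{-C_0\sqrt n}$ contained in $[0,C_0n]$.
\end{lemma}
\begin{proof}
We use the Cauchy determinant formula; see \cite[Sect.~4.2]{BE}. It says that the distance in $L^2(0,\infty)$ from $v\mapsto\sqrt{2\lambda_i}\,e^{-\lambda_iv}$ to the span of the other exponentials is
\[
\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}=\prod_{j\ne i}\tanh\frac{|i-j|}{2\sqrt n}\ge\exp\Big(-2\sqrt n\int_0^\infty\log\coth\frac v2\,dv\Big).
\]
The last integral is finite. Choose $i$ with $|z_i|=1$, and substitute $v=x^2/2$. An integration by parts then gives
\[
e^{-C\sqrt n}\le\int_0^\infty x\phi'(x)^2dx=-\int_0^\infty\phi\,(x\phi')'\,dx .
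\]
Since $1\le\lambda_i\le e^{\sqrt n}$, both $|\phi'|$ and $|(x\phi')'|$ are at most $e^{C\sqrt n}e^{-x^2/4}$. Hence some $x_*\ge0$ satisfies $|\phi(x_*)|e^{-x_*^2/8}\ge e^{-C\sqrt n}$. As $|\phi|\le n$, we have $x_*\le Cn^{1/4}$. The bound on $\phi'$ provides the interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\textit{Step 1.} Let $n=k+2$, $s\ge s_0$ and $1-s\ge\tau_1>\dots>\tau_n>0$. Put $F_i=E[\eta_{s+\tau_i}|\F_s]$. The $n$ vectors $(m,w)(s+\t�_i)$ lie in $\R^{k+1}$, so they satisfy a linear relation with coefficients $z_i$, normalized by $\max_i|z_i|=1$. By \eqref{eq:basic},
\begin{equation}\label{eq:annih}
E\Big|\sum_iz_iF_i\Big|\le\sum_iG_P(s+\tau_i).
\end{equation}

\textit{Step 2: Proof of (i).} Suppose that $\tau_{j+1}\le\Lambda^{-2}\tau_j$ for all $j$, with $\Lambda$ to be chosen. Let $i$ maximize $|z_i|\Lambda^{-i}$. Then $|z_i|\ge\Lambda^{-n}$, and $|z_j|\le\Lambda^{j-i}|z_i|$ for all $j$.

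Consider the event $\{\sqrt{\tau_i}<X^1_s<2\sqrt{\tau_i}\}$. On it, Lemma \ref{lem:small}(ii) with $y=-\sqrt{\tau_i}$ gives $F_i\ge c_0$, where $c_0>0$ depends only on $L$. For $j>i$, Chebyshev's inequality gives $F_j\le C\tau_j/\tau_i\le C\Lambda^{-2(j-i)}$. For $j<i$ we use $F_j\le1$. If $\Lambda=\Lambda(L)$ is large, then on this event
\[
\Big|\sum_jz_jF_j\Big|\ge|z_i|\Big(c_0-\frac C{\Lambda-1}\Big)\ge\frac{c_0}2\Lambda^{-n}.
\]
By Lemma \ref{lem:small}(ii), applied between the times $0$ and $s$, the event has probability at least $c\tau_i^C$. Thus \eqref{eq:annih} yields
\begin{equation}\label{eq:lacunary}
\sum_jG_P(s+\tau_j)\ge c\Lambda^{-n}\tau_n^C>0 .
\end{equation}

An uncountable subset of $[0,1]$ accumulates from the right at some $s\in(0,1)$. It therefore contains times $s+\tau_j$ as above. Since $s_0>0$ is arbitrary, \eqref{eq:lacunary} shows that $\{G_P=0\}$ is at most countable.

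Next put $\tau_0=(s_1-s_0)/2$ and $\tau_j=\Lambda^{-2j}\tau_0$. Integrating \eqref{eq:lacunary} over $s\in[s_0,s_0+\tau_0]$ gives $n\int_{s_0}^{s_1}G_P\,dt\ge e^{-Cn}$.

\textit{Step 3: Proof of (ii).} Take $\tau_i=\tau/\lambda_i$ with $\tau=e^{-A\sqrt n}$. Choose the constant $A$ so large that, for all $n$,
\[
\tau\le\tau_0,\qquad C_0n\sqrt\tau\le1,\qquad nL\sqrt\tau\le\tfrac12e^{-C_0\sqrt n}.
\]
Bounding the drift by $\pm L$ shows that $|F_i-\Phi(-X_s^1/\sqrt{\tau_i})|\le L\sqrt\tau$. With $\phi$ as in Lemma \ref{lem:newman}, it follows that
\[
\Big|\sum_iz_iF_i\Big|\ge|\phi(X^1_s/\sqrt\tau)|-\tfrac12e^{-C_0\sqrt n}.
\]
The right side is at least $\frac12e^{-C_0\sqrt n}$ when $X^1_s$ lies in a certain subinterval of $[0,1]$ of length $\sqrt\tau e^{-C_0\sqrt n}$. By (F4) and \eqref{eq:annih}, we obtain $\sum_iG_P(s+\tau_i)\ge e^{-C\sqrt n}$. Integrating in $s$ as before proves (ii). The last assertions follow from \eqref{eq:bind}.
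\end{proof}

\subsection{The Worst Case}
\begin{lemma}\label{lem:sign}
There is an absolute constant $C_2$ such that, whenever $n\ge C_2q$, some $S\in\{-1,1\}^{n\times n}$ has the following property. Every real $n\times n$ matrix $B$ of rank at most $q$ satisfies $S_{il}B_{il}\le0$ for at least $n^2/4$ pairs $(i,l)$.
\end{lemma}
\begin{proof}
The entries of $B$ are $n^2$ quadratic polynomials in $2nq$ variables. By Warren's theorem \cite{Warren}, they have at most $(Cn/q)^{2nq}$ sign patterns. (Zeros are included by applying the theorem to the polynomials $B_{il}\pm\theta$ for a small $\theta>0$.) By Hoeffding's inequality, a uniformly random $S$ agrees with a given pattern in more than $3n^2/4$ entries with probability at most $e^{-n^2/8}$. A union bound concludes when $n/q$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textit{Step 1: The problems.} Let $n$ be a large constant multiple of $k+1$, and take $S$ from Lemma \ref{lem:sign} with $q=k+1$. We define $\Delta$, a process $Z$ and disjoint cells $Q_1,\dots,Q_n$ as follows.

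In case (i), let $\Delta\le1/4$ be a power of $2$ comparable to $n^{-2/(d-1)}$, and let $Z=(X^2,\dots,X^d)$. Let the $Q_i$ be cubes of side $K_1\sqrt\Delta$ in a ball of radius $CK_1$ centred at the origin of $\R^{d-1}$. The constant $K_1=K_1(d)$ is fixed in Step 3.

In case (ii), let $\Delta=1/4$ and $Z_t=X_{t\wedge1/2}$. Let the $Q_i$ divide $[0,\sqrt\Delta]$ into equal intervals.

Divide $[1/2,1)$ into blocks $[s,s+2\Delta)$. Divide the second half of each block into slots $[t_l,t_l+h)$, $1\le l\le n$, where $h=\Delta/n$. Put $u^\circ_t=S_{il}$ if $t\in[t_l+h/2,t_l+h)$ and $Z_t\in Q_i$, and put $u_t^\circ=0$ otherwise.

The controller chooses $u^1\in[-2,2]$. The other drifts are zero and $a=I_d$. Let $P^\circ$ be the law with $u^1=u^\circ$. Put $m(t)=P^\circ(X_t^1<0)$ for $t\ge1/2$ and $m(t)=1$ for $t<1/2$. The rewards are
\[
\xi=0,\qquad f=\one_{\{t\ge1/2\}}\eta_t-|u^1_t-u^\circ_t| .
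\]
Since $u^\circ\le1$, the control $u^1\equiv2$ satisfies Assumption \ref{ass:2} with an absolute $\kappa$. The law $P^\circ$ is optimal. Writing $\nu=u^1-u^\circ$, every feasible $P$ satisfies
\begin{equation}\label{eq:regret}
V-\mathcal J(P)=\int_{1/2}^1G_P\,dt+E\int_0^1|\nu_t|\,dt .
\end{equation}
From now on, fix a $w$-admissible $P$ and a block $[s,s+2\Delta)$.

\textit{Step 2: Comparison with the reference drift.} For $s\le r<t<s+2\Delta$, put $A_t=\int_s^tu^\circ_v\,dv$ and
\[
\psi(r,x)=E\Big[\Phi\Big(-\frac{x+A_t-A_r}{\sqrt{t-r}}\Big)\Big|\F_r\Big],\qquad F(t)=\psi(s,X_s^1).
\]
Given $\F_r$, the process $A$ is independent of the future increments of $W^1$. Hence, for $r<r'<t$,
\[
E\Big[\psi\Big(r',X^1_{r'}-\int_r^{r'}\nu_v\,dv\Big)\Big|\F_r\Big]=\psi(r,X_r^1).
\]
Also, $\psi(r',\cdot)$ is Lipschitz with constant $(t-r')^{-1/2}$. Sum over a uniform partition of $[s,t]$ and let the mesh tend to zero. The last step contributes at most a constant times the square root of the mesh, as the drifts are bounded. We obtain
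\[
E\big|E[\eta_t|\F_s]-F(t)\big|\le CE\int_s^t\frac{|\nu_r|}{\sqrt{t-r}}\,dr .
\]
Let $\varrho(t)$ be the sum of the right side and $G_P(t)$. By \eqref{eq:basic} and Fubini's theorem,
\begin{equation}\label{eq:varrho}
E|F(t)-m(t)-w(t)\cdot Y_s|\le\varrho(t),\qquad\int_s^{s+2\Delta}\!\varrho\,dt\le C\int_s^{s+2\Delta}\!\big(G_P(t)+E|\nu_t|\big)dt .
\end{equation}

\textit{Step 3: The forecasts reveal $S$.} Let $\Omega_i$ be the event that $0\le X_s^1\le\sqrt\Delta$ and $Z_s\in Q_i$. In case (i), require further that $Z_s$ lies in the concentric cube of half the side. These events are disjoint. By (F4), $P(\Omega_i)\ge c\sqrt\Delta/n$.

For $\theta\in[h/12,h/6]$ and $0\le p\le3$, put $t_{l,p}=t_l+\theta+ph/6$. Define the third difference
\[
D_l\phi=\phi(t_{l,3})-3\phi(t_{l,2})+3\phi(t_{l,1})-\phi(t_{l,0}).
\]
We have $F(t)=E[\Psi(t,A_t)|\F_s]$, where $\Psi(t,\alpha)=\Phi(-(X_s^1+\alpha)/\sqrt{t-s})$. On $\Omega_i$, for $t-s\in[\Delta,2\Delta]$ and $|\alpha|\le\Delta$,
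\[
c\Delta^{-1/2}\le-\partial_\alpha\Psi\le C\Delta^{-1/2},\qquad|\partial_t^3\Psi|\le C\Delta^{-3},
\]
with absolute constants. The process $A$ equals $A_{t_l}$ at the first three sampling times. Hence
\[
D_l\Psi(\cdot,A_\cdot)=O(n^{-3})+\Psi(t_{l,3},A_{t_{l,3}})-\Psi(t_{l,3},A_{t_l}).
\]
The increment $A_{t_{l,3}}-A_{t_l}$ has modulus at most $\theta$. It equals $\theta S_{il}$ if $Z$ stays in $Q_i$ during the block. On $\Omega_i$, this is certain in case (ii). In case (i), its conditional probability is as close to $1$ as we wish when $K_1$ is large. Since $\sqrt\Delta\ge c/n$ and $n$ is large, we conclude that
\begin{equation}\label{eq:signal}
-S_{il}D_lF\ge c\sqrt\Delta/n\qquad\text{on }\Omega_i .
\end{equation}

\textit{Step 4: The rank obstruction.} Put $\mathcal E=\sum_l|D_lF-D_lm-D_lw\cdot Y_s|$. By \eqref{eq:varrho} and averaging, we can choose $\theta$ so that
\[
E[\mathcal E]\le3\sum_{l,p}\varrho(t_{l,p})\le\frac Ch\int_s^{s+2\Delta}\varrho\,dt .
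\]
Choose $\omega_i\in\Omega_i$ at which \eqref{eq:signal} holds and $\mathcal E(\omega_i)\le E[\mathcal E|\Omega_i]$. The matrix
\[
B_{il}=-D_lm-D_lw\cdot Y_s(\omega_i)
\]
has rank at most $k+1$. By Lemma \ref{lem:sign} and \eqref{eq:signal},
\[
cn\sqrt\Delta\le\sum_i\mathcal E(\omega_i)\le\frac{Cn}{\sqrt\Delta}E[\mathcal E].
\]
Thus $\int_s^{s+2\Delta}\varrho\,dt\ge c\Delta h$. Sum over the $1/(4\Delta)$ blocks, and use \eqref{eq:varrho} and \eqref{eq:regret}. This gives $V-\mathcal J(P)\ge ch=c\Delta/n$, which is the asserted bound in both cases.
\end{proof}

\section{Applications in Quantitative Finance}\label{sec-app}
\subsection{A Counterexample to the One-Supermartingale DPP}
Let $d=1$, $x_0=1$, $a\equiv1$ and $u\in[-2,2]$. Take $m\equiv1/2$, $f=0$ and $\xi=\int_{1/2}^1\eta_t\,dt$. The drift $-2\cdot\one_{[0,1/2)}$ is feasible and saturates the constraint on $[1/2,1]$. Hence
\[
V=\tfrac14,\qquad\mathcal J(P)=V-\int_{1/2}^1G_P\,dt .
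\]
The zero drift satisfies Assumption \ref{ass:2}. Theorems \ref{thm:low} and \ref{thm:up} show that $V_k<V$ for all $k$, and that $e^{-C\sqrt k}\le V-V_k\le e^{-c\sqrt k}$ for large $k$.

After a translation, this model fits the framework of \cite{CYZ}. Indeed, laws with drift in $[-2,2]$ are stable under conditioning and pasting, and they inherit the zero-one law and martingale representation from the Wiener measure.

Suppose that $M$ is a supermartingale with $M_0\le1/2$ and $M_t\ge\eta_t$ a.s. for each $t$. We may cap $M$ at $1$ and pass to its right limits, since $\eta$ has lower semi-continuous paths. The Doob--Meyer decomposition then gives \eqref{eq:adm} with $w\equiv1$. Consequently, when the intermediate time is the horizon, the first formula of \cite[Theorem 2.1]{CYZ} returns at most $V_1<V$. That theorem and its application to quantile hedging therefore fail as stated. This gap does not affect the almost sure state, floor, drawdown and target constraints in \cite{CYZ}, for which a constant supermartingale is available.

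\subsection{Floor Constraints in Probability}
\textbf{Case 1}: Investment and Consumption.\\
Consider a Black--Scholes market with interest rate $r$, volatility $\sigma$ and market price of risk $\vartheta\ge0$. An investor holds a fraction $\pi\in[\pi_-,\pi_+]$ of her wealth in the stock, where $\pi_->0$, and consumes at a proportional rate $\gamma\ge0$. Let $X$ be the logarithm of the ratio of her wealth to a deterministic floor $e^{b(t)}$, with $b$ Lipschitz and $X_0>0$. Then
\[
a=\pi^2\sigma^2,\qquad u=r-b'(t)+\vartheta\sqrt a-a/2-\gamma .
\]
If consumption is capped by the requirement $u\ge-L$, the control set is convex and compact. A bounded, continuous, increasing and concave utility of consumption is concave in $(u,a)$. Under Assumption \ref{ass:2}, Theorem \ref{thm:up}(i) applies. Thus $O(\log^2(1/\eps))$ martingales enforce a Value-at-Risk limit at all dates with a utility loss of at most $\eps$. By Theorem \ref{thm:low}(i), no finite number of them admits a strategy that uses the limit fully on an interval.

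\medskip\noindent
\textbf{Case 2}: Reserves with Factors or Memory.\\
Let $X^1$ be a reserve with controlled drift and constant volatility, subject to a limit on the probability of being negative at each date. Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold. In a Markovian model with one additional Brownian factor, the worst-case number of martingales is $\eps^{-1/3}$, up to logarithms. With two factors it is $\eps^{-1/2}$, again up to logarithms. If the data may depend on a single past fixing, it is already of order $\eps^{-1}$. No further path dependence can raise this order.

\section{Conclusions}\label{sec-conc}
We studied the enforcement of an intermediate quantile constraint by finitely many auxiliary martingales. For bounded elliptic dynamics, this approach is never exact when the constraint is strictly binding on an interval. For concave problems with a Slater condition and constant volatility, we determined how fast the optimal worst-case loss decays. The decay is root-exponential in one Markovian dimension. It has exponent $(d+1)/(d-1)$ in dimension $d\ge2$, up to logarithms, and exponent one under path dependence.

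Three questions remain open. With controlled volatility and $d=1$, our bounds for an individual problem leave the range between $e^{-Ck}$ and $e^{-c\sqrt k}$. We do not know whether the logarithms in Theorem \ref{thm:up}(ii) are needed. We have also treated only target sets that are half-spaces.

\end{document}
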